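# A Characterization of List Language Learning from Polynomially Many Positive Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Charikar, Pabbaraju and Tewari determined which countable collections of languages can be identified in the limit with $k$ guesses. We determine what $k$ guesses can achieve when the number of positive examples is polynomial in the description length $\log z$ of the target $L_z$. Exact identification is generally impossible at this scale, so we ask for validity and breadth. The learner outputs an ordered list of $k$ arbitrary sets, and it misses an example unless the first listed subset of the target contains it. Learners may be randomized and need not be computationally efficient.

For every countable collection and every $k$, we show that the optimal miss rate is the same for adversarial enumerations and for i.i.d. samples. It equals a covering quantity defined by $k$ rectangles in the membership matrix. Longer lists drive the miss rate to zero exactly when this matrix satisfies a one-sided condition of Erdős–Hajnal type. For halfspaces in fixed dimension $d\ge2$ the optimal rate is $\Theta(k^{-1/\lfloor d/2\rfloor})$. For regular languages, ordered by automaton size, it is $1$ for every $k$.

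We also study $m$ languages from a collection with the strong Erdős–Hajnal property. For any fixed positive miss rate, lists of constant size suffice after $O(\log m)$ adversarial examples, which is optimal in general, or after only $O(\sqrt{\log m})$ i.i.d. examples. The latter bound cannot in general be made independent of $m$.

## 1 Introduction

A learner who hears only correct sentences can discover that a grammar is too narrow, but is never told that it is too broad. Gold [Gol67] turned this asymmetry into an impossibility theorem. In his model, a target $L_z$ from a known collection $\mathcal C=(L_1,L_2,\dots)$ is enumerated in an arbitrary order, and the learner must eventually name it. Angluin [Ang80] characterized the collections for which this is possible. Producing valid new strings is much easier [KM24], but the difficulty returns when the learner must also cover the target [KMV25].

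Charikar, Pabbaraju and Tewari [CPT25] proposed giving the learner several guesses. They characterized identification with $k$ guesses by a recursive form of Angluin's condition, and showed that the same condition governs i.i.d. data. Their guarantees are asymptotic: the time of convergence depends on the enumeration, and the constants in the statistical rates depend on the distribution.

The target has a description of about $\log z$ bits. With labeled examples, $O(\log z)$ samples give any fixed accuracy under every distribution. This suggests the question that we answer here.

> What can a learner with $k$ guesses achieve from $\mathrm{poly}(\log z)$ positive examples?

Some relaxation is needed, since any particular string can be withheld for an arbitrarily long time. We keep the half of identification that positive data cannot check, and relax the other half. A set $h$ is *valid* if $h\subseteq L_z$. The learner outputs an ordered list of $k$ sets, and is judged by the first valid one. It *misses* the next example if that set does not contain the example, or if no set is valid. A small miss rate thus means that one guess has no hallucinations at all and covers almost all of the data.

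The polynomial bound is what makes the problem hard. If $z\le m$, the intersection of the consistent languages among $L_1,\dots,L_m$ is valid and misses fewer than $m$ times. So every collection can be learned from about $z$ examples, which is exponential in the description length.

### 1.1 Main Results

Let $e_k^{\rm adv}(\mathcal C)$ be the optimal miss rate of $k$-list learners after $\mathrm{poly}(\log z)$ steps of an arbitrary enumeration. Let $e_k^{\rm iid}(\mathcal C)$ be the corresponding rate for i.i.d. examples from an arbitrary distribution on the target. Learners may be randomized, their guesses may be arbitrary sets, and their computation is unrestricted.

We compare these rates with a quantity that involves no learning. Consider the matrix whose rows are $L_1,\dots,L_m$, whose columns are strings, and whose entries record membership. Weight the rows and columns so that each row of positive weight has only a $1/\mathrm{polylog}(m)$ fraction of zeros. Now choose $k$ all-ones rectangles on disjoint sets of rows. The *$k$-rectangle value* $\rho_k(\mathcal C)$ is the weight that must remain uncovered in the worst case (Section 4).

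**Theorem 1 (Characterization of $k$-list Learning).** For every countable collection $\mathcal C$ and every $k\ge1$,
$$e_k^{\rm adv}(\mathcal C)=e_k^{\rm iid}(\mathcal C)=\rho_k(\mathcal C).$$

There is no loss in either the list size or the miss rate. An adversary can correlate its examples with the target in any way, but the theorem says that it gains nothing over choosing them almost independently of the target.

The formula also tells us when longer lists solve the problem. The *rectangle condition* asks that every weighted matrix as above contain one all-ones rectangle of constant weight.

**Theorem 2 (When Lists Suffice).** For every countable collection $\mathcal C$, the following are equivalent.

1. $\rho_k(\mathcal C)<1$ for some $k$.
2. $\mathcal C$ satisfies the rectangle condition.
3. $\rho_k(\mathcal C)=O(k^{-\gamma})$ for some $\gamma>0$.

The rectangle condition follows from the *strong Erdős–Hajnal property*, which asks for a monochromatic rectangle of constant weight under every weighting. Known theorems of this type therefore yield learning algorithms. They cover semialgebraic sets of bounded complexity, and neural network classifiers of a fixed architecture with ReLU or sigmoid activations.

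For integer halfspaces in dimension $d\ge2$, ordered by coefficient size, we obtain $\rho_k=\Theta_d(k^{-1/\lfloor d/2\rfloor})$. For regular languages, ordered by number of states, we obtain $\rho_k=1$ for every $k$.

Our last result examines the amount of data more closely. Here the two kinds of input behave differently.

**Theorem 3 (Rates for List Learning).** Let $\mathcal C$ have the strong Erdős–Hajnal property with constant $c$, and let $0<\varepsilon<1/2$. There is $k\le\varepsilon^{-O_c(1)}$ such that the following hold for every $m\ge2$ and targets among $L_1,\dots,L_m$.

1. A $k$-list learner makes at most $\varepsilon T+O_{c,\varepsilon}(\log m)$ expected misses in the first $T$ steps of every enumeration.
2. A $k$-list learner has miss probability at most $\varepsilon$ after $O_{c,\varepsilon}(\sqrt{\log m})$ i.i.d. examples.

For thresholds, the additive term in part 1 must be $\Omega(\log m)$ for every fixed $k$ and $\varepsilon<1/2$. There is also a collection with the strong Erdős–Hajnal property for which no fixed list size and fixed number of i.i.d. examples give miss probability at most $1/2$ on all targets.

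We do not determine the optimal dependence on $m$ in part 2.

### 1.2 Other Related Work

**Identification with Lists.** The starting point of this paper is [CPT25]. Exact list identification with convergence times that depend only on the target is characterized in [NU26]. We instead require polynomial bounds and allow some examples to be missed.

**Learning from Positive Examples.** The distribution-free theory with one hypothesis and no false positives goes back to Natarajan [Nat87]. Recent work characterizes proper learning [BMMZ26] and learning with membership queries [HMVZ26]. The closest precedent for lists is due to Bassily, Moran and Nandi [BMN20]. For the purpose of private learning, they build a finite set of candidates for a halfspace from examples of one label.

**Rectangles and Inner Approximations.** For a known distribution, small families of large subsets of the members of a set system are called Mnets [MR17]. Their relation to brackets and containers is developed in [DGM22]. Our rectangle value is an average-case relative of these notions.

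The strong Erdős–Hajnal property was proved for semialgebraic relations in [APPRS05], and for relations definable in distal structures in [CS18]. Tong [Ton24] shows that the associated regularity lemma can hold for a relation that is not definable in any distal structure. Our upper bounds use only the rectangles, and need neither definability nor knowledge of the distribution.

## 2 Overview of Techniques

Consider the languages $\mathbb Z$ and $\mathbb Z\setminus\{i\}$ for $i\in\mathbb Z$, an example from [CPT25]. Suppose that the examples are uniform on $\{1,\dots,s\}\setminus\{i\}$. A sample of size $\mathrm{polylog}(s)$ says almost nothing about $i$, so a single broad guess is probably invalid. With $k$ guesses, the learner can split $\{1,\dots,s\}$ into $k$ equal parts and list their complements. One complement is valid and misses about a $1/k$ fraction of the data.

**Lower Bound.** The obstruction in this example is general. If many languages each contain nearly all the mass of a distribution $\nu$, then a short sample cannot distinguish them. The learner might as well fix its list in advance, and a fixed list is a choice of $k$ rectangles.

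**Upper Bound.** The learner never observes its own misses, because it does not know which guesses are valid. It can, however, compute its miss probability under each possible target. It deletes inconsistent languages and raises the weights of languages that it served badly. This is a multiplicative weights rule [LW94], and raising the weights of badly served hypotheses was used by Joshi et al. [JLB+25].

The main step bounds the growth of the total weight. Against a fixed distribution of next examples, a language that omits much of the mass loses more from deletion than it can gain. The remaining languages form exactly the kind of matrix in the definition of $\rho_k$. The minimax theorem then removes the need to know the distribution.

**Statistical Rates.** For i.i.d. data we fix a prior and choose rectangles as if the target and the next example were independent. If this works badly, one of the rectangles supplies a statistic that reveals information about the target. There are only $\log m$ bits to reveal, and about $\sqrt{\log m}$ samples can answer that many noisy questions. This combines correlation rounding [RT12] with stability arguments from adaptive data analysis [DFH+15, FS18].

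**Roadmap.** Sections 3 and 4 give the definitions. Sections 5 and 6 prove Theorem 1. Section 7 proves Theorem 2 and treats the examples, and Section 8 proves Theorem 3.

## 3 Preliminaries

Languages are nonempty subsets of a countable universe $U$. A collection $\mathcal C=(L_1,L_2,\dots)$ comes with its ordering, and $\mathcal C_{\le m}=\{L_1,\dots,L_m\}$. We write $\log$ for the binary logarithm and measure information in nats.

**Definition 1 (Lists and Misses).** A *$k$-list* is a tuple $\Lambda=(h_1,\dots,h_k)$ of subsets of $U$. For a language $L$, let $\Lambda(L)$ be the first $h_j$ contained in $L$, or $\emptyset$ if there is none. The list *misses* $x$ under $L$ if $x\notin\Lambda(L)$. A *$k$-list learner* is a randomized map from finite sequences of strings to $k$-lists.

**Definition 2 (Optimal Miss Rates).** Each of the following rates is the infimum of those $\varepsilon$ for which some $k$-list learner and some polynomial $p$ satisfy the stated requirement for every $z$.

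- $e_k^{\rm adv}(\mathcal C)$: for every $T\ge p(\log z)$ and all $x_1,\dots,x_T\in L_z$, the expected number of misses under $L_z$ is at most $\varepsilon T$. The list tested on $x_t$ is computed from $x_1,\dots,x_{t-1}$.
- $e_k^{\rm iid}(\mathcal C)$: for every $n\ge p(\log z)$ and every distribution $D$ with $D(L_z)=1$, the list computed from $n$ independent draws misses a fresh draw with probability at most $\varepsilon$.

Let $\mathcal F$ be a finite collection. An *atom* is a maximal set of strings that belong to the same members of $\mathcal F$. The *closure* of $h$ is the intersection of the members containing $h$, or $U$ if there are none. A set and its closure are contained in the same members of $\mathcal F$, so taking closures never creates a miss. There are finitely many closed sets, and each is a union of atoms. When working with $\mathcal F$, we may therefore assume that there are finitely many lists and finitely many strings.

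## 4 The Rectangle Condition

Let $\mu$ be a distribution on a finite collection $\mathcal F$, and let $\nu$ be a distribution on $U$. The pair $(\mu,\nu)$ is *$\eta$-dense* if $\nu(L)\ge1-\eta$ for every $L$ in the support of $\mu$. Define
$$\rho_k(\mathcal F,\eta)=\sup_{(\mu,\nu)\ \eta\text{-dense}}\ \min_{k\text{-lists }\Lambda}\ \Pr_{(L,x)\sim\mu\times\nu}[x\notin\Lambda(L)].$$
The $j$th rectangle of a list has columns $h_j$, and its rows are the languages for which $h_j$ is the first valid set.

For integers $a\ge1$, put $\eta_a(m)=(\log 4m)^{-a}$, so that $\eta_a(m)\le2^{-a}$. The *$k$-rectangle value* is
$$\boxed{\ \rho_k(\mathcal C)=\inf_{a\ge1}\ \sup_{m\ge1}\ \rho_k\big(\mathcal C_{\le m},\eta_a(m)\big).\ }$$
The supremum is nonincreasing in both $a$ and $k$.

A *$c$-rectangle* for $(\mu,\nu)$ is a set $h$ with $\nu(h)\ge c$ and $\mu\{L:h\subseteq L\}\ge c$.

**Definition 3 (Rectangle Condition).** The collection $\mathcal C$ satisfies the *rectangle condition* if there are $a$ and $c>0$ such that, for every $m$, every $\eta_a(m)$-dense pair on $\mathcal C_{\le m}$ has a $c$-rectangle.

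**Definition 4 (Strong Erdős–Hajnal Property).** A product $B\times A\subseteq\mathcal C\times U$ is *homogeneous* if the truth value of $x\in L$ is constant on it. The collection has the *strong Erdős–Hajnal property with constant $c>0$* if, for all finitely supported $\mu$ and $\nu$, some homogeneous product has $\mu(B)\nu(A)\ge c$.

This property implies the rectangle condition. Indeed, for a $(c/2)$-dense pair, such a product cannot consist of non-members, so $\bigcap_{L\in B}L$ is a $c$-rectangle.

Chernikov and Starchenko [CS18] prove the property, in this weighted form, for every family defined by one formula in a distal structure. These structures include all o-minimal ones, and in particular the real field with exponentiation [Wil96]. This gives the semialgebraic and neural network examples of Section 1.1, on any countable sets of inputs and parameters.

## 5 Upper Bound

Fix a collection $\mathcal F$ of at most $m$ languages and $0<\eta\le1$, and put $\rho=\rho_k(\mathcal F,\eta)$. For a distribution $Q$ on $k$-lists, let
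$$\ell_Q(L,x)=\Pr_{\Lambda\sim Q}[x\notin\Lambda(L)].$$

**Lemma 4.** For every distribution $\mu$ on $\mathcal F$, there is $Q$ such that for every $x\in U$,
$$\mathbb E_{L\sim\mu}\Big[\mathbf 1\{x\in L\}\big(1+\eta\,\ell_Q(L,x)\big)\Big]\le1+\eta\rho. \tag{1}$$

*Proof.* By the finite minimax theorem, it suffices to fix a distribution $\nu$ on strings and find one list for which (1) holds on average over $x\sim\nu$.

If $\nu(L)<1-\eta$, the average contribution of $L$ is at most $(1-\eta)(1+\eta)\le1$, whatever the list. If the other languages have positive mass, condition $\mu$ on them. The resulting pair is $\eta$-dense, so some list has miss probability at most $\rho$ for it. With this list, their average contribution is at most $1+\eta\rho$. ∎

**Algorithm 1 (List Learning).** Start with $w_1(L)=1$ for every $L\in\mathcal F$. At step $t$:

1. Apply Lemma 4 to the distribution proportional to $w_t$, obtaining $Q_t$.
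2. Output a list drawn from $Q_t$, and receive $x_t$.
3. Set $w_{t+1}(L)=w_t(L)\,\mathbf 1\{x_t\in L\}\,\big(1+\eta\,\ell_{Q_t}(L,x_t)\big)$.

**Theorem 5 (Upper Bound).** For every $L\in\mathcal F$ and all $x_1,\dots,x_T\in L$, the expected number of misses of Algorithm 1 is at most
$$(\rho+\eta)T+\frac{2\ln m}{\eta}.$$

*Proof.* The distributions $Q_t$ depend only on the input. The expected number of misses is therefore $E=\sum_{t\le T}\ell_{Q_t}(L,x_t)$.

By (1), the total weight grows by a factor of at most $1+\eta\rho$ per step. The target is never deleted, and $1+\eta y\ge(1+\eta)^y$ for $y\in[0,1]$. Hence
$$(1+\eta)^E\le w_{T+1}(L)\le m\,e^{\eta\rho T}.$$
Since $\ln(1+\eta)\ge\eta/(1+\eta)$, we get $E\le(1+\eta)(\rho T+\eta^{-1}\ln m)$. The claim follows from $\rho,\eta\le1$. ∎

**Corollary 6.** $e_k^{\rm iid}(\mathcal C)\le e_k^{\rm adv}(\mathcal C)\le\rho_k(\mathcal C)$.

*Proof.* Fix $a$, and let $r_a=\sup_m\rho_k(\mathcal C_{\le m},\eta_a(m))$. Divide time into epochs $j=1,2,\dots$ of length $(j+2)^{2a+1}$. In epoch $j$, restart Algorithm 1 on $\mathcal C_{\le2^j}$ with $\eta=\eta_a(2^j)=(j+2)^{-a}$. If all weights vanish, output arbitrary lists until the epoch ends.

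The epochs with $2^j<z$ have total length at most $(\log z+2)^{2a+2}$. Theorem 5 applies to every later epoch, including an unfinished one. If step $T$ lies in epoch $J$, then $T=\Omega_a(J^{2a+2})$. The additive terms from Theorem 5 thus sum to $O_a(J^{a+2})=O_a(T^{3/4})$. The expected number of misses is at most
$$(r_a+2^{-a})T+O_a(T^{3/4})+(\log z+2)^{2a+2}.$$
So $e_k^{\rm adv}\le r_a+2^{-a}$, and we let $a\to\infty$.

Given $n$ i.i.d. examples, run an online learner on them and return its list from a uniformly random step $t\le n$. For each $t$, the example $x_t$ is independent of the list from that step. The probability of missing a fresh example therefore equals the expected fraction of online misses. This proves the first inequality. ∎

## 6 Lower Bound

**Theorem 7 (Lower Bound).** Suppose that a $k$-list learner using $n$ i.i.d. examples has miss probability at most $\varepsilon$ for every $L\in\mathcal F$ and every distribution on $L$. Then for every $0<\eta<1$,
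$$\rho_k(\mathcal F,\eta)\le\varepsilon+(n+1)\eta.$$

*Proof.* Let $(\mu,\nu)$ be $\eta$-dense. For $L$ in the support of $\mu$, the distribution $\nu(\cdot\mid L)$ is within total variation distance $\eta$ of $\nu$. Drawing the sample and the test string from $\nu$ instead therefore increases the miss probability under $L$ by at most $(n+1)\eta$.

Now draw $L\sim\mu$. In the modified experiment, the list, the language and the test string are mutually independent. Some fixed list consequently has miss probability at most $\varepsilon+(n+1)\eta$ under $\mu\times\nu$. ∎

*Proof of Theorem 1.* Suppose that a learner attains $\varepsilon$ on i.i.d. data with polynomial $p$. We may assume that $p$ has nonnegative coefficients. Apply Theorem 7 to $\mathcal C_{\le m}$ with $n=\lceil p(\log m)\rceil$. As $a\to\infty$,
$$\sup_m\big(\lceil p(\log m)\rceil+1\big)\eta_a(m)\to0.$$
Hence $\rho_k(\mathcal C)\le\varepsilon$. Together with Corollary 6, this proves the theorem. ∎

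**Remark.** The value $e_k^{\rm iid}$ is unchanged if the learner is credited with its *best* valid set under $D$. In the proof of Theorem 7, sort each list by decreasing $\nu$-mass. Its first valid set is then a best valid set under $\nu(\cdot\mid L)$.

## 7 When Lists Suffice

We amplify one large rectangle into a nearly complete cover. Similar amplification arguments are used for Mnets in [DGM22].

**Lemma 8.** Suppose that every $\eta$-dense pair on $\mathcal F$ has a $c$-rectangle. Let $0<\varepsilon\le1/2$ and $r=\lceil c^{-1}\ln(1/\varepsilon)\rceil$. If $k\ge c^{-r}\ln(1/\varepsilon)$, then $\rho_k(\mathcal F,\varepsilon\eta)\le2\varepsilon$.

*Proof.* Let $(\mu,\nu)$ be $\varepsilon\eta$-dense, and start with $g=\emptyset$. While $\nu(U\setminus g)>\varepsilon$, condition $\nu$ on $U\setminus g$ and condition $\mu$ on $g\subseteq L$. This pair is $\eta$-dense, so it has a $c$-rectangle $h$. Replace $g$ by $g\cup h$.

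Each step multiplies $\nu(U\setminus g)$ by at most $1-c$, and multiplies $\mu\{L:g\subseteq L\}$ by at least $c$. The process therefore ends with
$$\nu(g)\ge1-\varepsilon,\qquad \mu\{L:g\subseteq L\}\ge c^r.$$

Put $g$ in the list, and repeat with $\mu$ conditioned on the languages that contain no listed set, as long as these have positive mass. After $k$ repetitions, their mass is at most $(1-c^r)^k\le\varepsilon$. Under every other language, the miss probability is at most $\varepsilon$. ∎

*Proof of Theorem 2.* Assume (1). There are $a$ and $\beta>0$ such that every $\eta_a(m)$-dense pair on $\mathcal C_{\le m}$ has a $k$-list with $\Pr[x\in\Lambda(L)]\ge\beta$. One of its sets satisfies $\nu(h)\,\mu\{L:h\subseteq L\}\ge\beta/k$. This gives (2).

Assume (2), with constants $a$ and $c$. Given $\varepsilon$, choose $a'$ so that $\eta_{a'}(m)\le\varepsilon\eta_a(m)$ for all $m$. Lemma 8 gives $\rho_k(\mathcal C)\le2\varepsilon$ for some $k\le\varepsilon^{-O_c(1)}$. This proves (3), and (3) implies (1). ∎

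**Proposition 9 (Regular Languages).** Order the nonempty regular languages over $\{0,1\}$ by the size of their minimal deterministic automata. Then $\rho_k=1$ for every $k$.

*Proof.* Let $\nu$ be uniform on $\{0,1\}^b$. Draw $L$ by removing $b$ independent uniform strings of length $b$ from $\{0,1\}^*$. These languages have $O(b^2)$ states, so they lie in $\mathcal C_{\le m}$ with $\log m=\mathrm{poly}(b)$.

The pair is $b2^{-b}$-dense, and hence $\eta_a(m)$-dense for any fixed $a$ and large $b$. A set of $\nu$-mass at least $c$ is valid with probability at most $(1-c)^b$, which tends to zero. The rectangle condition fails, and Theorem 2 applies. ∎

**Proposition 10 (Halfspaces).** Fix $d\ge2$. Order the nonempty halfspaces of $\mathbb Z^d$ with integer coefficients by their largest absolute coefficient. Then $\rho_k=\Theta_d(k^{-1/r})$, where $r=\lfloor d/2\rfloor$.

*Proof.* For the lower bound, let $\nu$ be uniform on the points $(i,i^2,\dots,i^d)$ with $1\le i\le s$. Draw $i_1,\dots,i_r$ independently and uniformly from $\{1,\dots,s\}$. The inequality $\prod_j(i-i_j)^2\ge1$ is linear in the coordinates. It defines a halfspace of index $s^{O_d(1)}$ that omits exactly the chosen points among these $s$. For any fixed $a$, the pair is $\eta_a(m)$-dense for large $s$.

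Put $\theta=(2k)^{-1/r}$. A set omitting at most a $\theta$ fraction of the points is valid with probability at most $1/(2k)$. With probability at least $1/2$, no such set in a given list is valid. So $\rho_k\ge\theta/2$.

For the upper bound we use the shallow cutting lemma [Mat92]. It states that for $N$ hyperplanes in general position in $\mathbb R^d$ and $1\le q\le N$, the points lying above at most $N/q$ of them can be covered by $O_d(q^r)$ possibly unbounded simplices. The interior of each simplex meets at most $N/q$ hyperplanes.

Take a $1/(2q)$-dense pair. Approximate $\nu$, within total variation distance $1/(2q)$, by the uniform distribution on a multiset of $N\ge q$ points. Each halfspace in the support of $\mu$ omits at most $N/q$ of them. Perturb the points and halfspaces into general position without changing membership, and treat upper and lower halfspaces separately. Under point–hyperplane duality, a halfspace becomes a point lying above exactly the duals of the points it omits.

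Group the halfspaces by a simplex containing their dual points. A point omitted by some but not all members of a group has a dual hyperplane that meets the interior of that simplex. The intersection of the original halfspaces in a group thus omits at most $2N/q$ points, and has $\nu$-mass at least $1-3/q$. Listing these intersections gives miss probability at most $3/q$ with $O_d(q^r)$ sets. ∎

## 8 List Learning Rates

Let $\mathcal C$ have the strong Erdős–Hajnal property with constant $c$. Apply Lemma 8 with accuracy $\varepsilon/4$. For $\eta=c\varepsilon/8$ and some $k\le\varepsilon^{-O_c(1)}$, it gives
$$\rho_k(\mathcal C_{\le m},\eta)\le\varepsilon/2\quad\text{for all }m. \tag{2}$$
The following three subsections prove Theorem 3.

### 8.1 Adversarial Data: Logarithmic Overhead

Theorem 5 and (2) give part 1 of Theorem 3.

For the lower bound, let $L_i=\{1,\dots,i\}$. Splitting at a median of $\mu$ shows that this collection has the strong Erdős–Hajnal property with constant $1/4$.

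Draw $i$ with $T$ digits in base $2k+1$, each independent and uniform in $\{1,\dots,2k\}$. Obtain $x_t$ from $i$ by replacing all but its first $t$ digits by zero. If $x_t\in h\subseteq L_i$, then $\max h$ has the same first $t$ digits as $i$. Given the past, each listed set can therefore succeed for at most one value of the $t$th digit.

Every step is thus a miss with probability at least $1/2$. With $m=(2k+1)^T$, the additive term must be at least $(1/2-\varepsilon)T=\Omega_{k,\varepsilon}(\log m)$.

### 8.2 Independent Data: Square-Root Overhead

**Theorem 11.** Let $\mathcal F$ have at most $m$ languages and VC dimension at most $d$, where $m\ge2$ and $d\ge1$. For $0<\eta,\delta<1$, a $k$-list learner attains miss probability at most $\rho_k(\mathcal F,\eta)+2\delta$ from
$$O\!\left(\frac d{\eta\delta}\log\frac2{\eta\delta}+\frac{k\sqrt{\log m}}{\delta^2}\right)$$
i.i.d. examples, for every target in $\mathcal F$ and every distribution on it.

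*Proof.* After the reduction in Section 3, there are finitely many deterministic learners with a given sample size. By minimax, it suffices to attain the bound on average over an arbitrary finitely supported prior on pairs $(L,D)$.

Split the sample into $S_0$ and $S=(x_1,\dots,x_n)$, and let $x$ be a fresh example. By the $\varepsilon$-net theorem [BEHW89], a sample $S_0$ whose size is the first term of the bound ensures
$$\mathbb E\max_{L'\in\mathcal F:\ S_0\subseteq L'}D(U\setminus L')\le\eta\delta. \tag{3}$$
Put $T=\lceil16k^2\delta^{-2}\ln m\rceil$ and $n=\lceil4\sqrt T/\delta\rceil$.

*The transcript.* Start with $W_1=S_0$. Given $W_t$, let $\mu_t$ and $\nu_t$ be the conditional laws of $L$ and $x$. Choose a list $\Lambda_t=(h_1,\dots,h_k)$, as a function of $W_t$, whose miss probability under $\mu_t\times\nu_t$ is at most
$$\rho_k(\mathcal F,\eta)+\mu_t\{L':\nu_t(L')<1-\eta\}. \tag{4}$$
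Draw $j_t$ uniformly from $\{1,\dots,k\}$, and draw a bit $a_t$ that equals $1$ with probability
$$\frac14+\frac{|\{i:x_i\notin h_{j_t}\}|}{2n}.$$
Set $W_{t+1}=(W_t,j_t,a_t)$. We show that for some $t\le T$ depending only on the prior, the learner can output $\Lambda_t$.

*The product error.* Given $W_t$, draw $L'\sim\mu_t$ independently of everything else. Then $S_0\subseteq L'$, and $x$ is independent of $(S_0,L')$ given $(L,D)$. By (3), $\Pr[x\notin L']\le\eta\delta$. Markov's inequality bounds the expectation of (4) by $\rho_k(\mathcal F,\eta)+\delta$.

Let $B_j$ consist of the languages for which $h_j$ is the first valid set in $\Lambda_t$. Define
$$\phi_t(y)=\sum_{j=1}^k\big(\mathbf 1\{L\in B_j\}-\mu_t(B_j)\big)\mathbf 1\{y\notin h_j\}\in[-1,1].$$
The true miss probability of $\Lambda_t$ is its expected miss probability under $\mu_t\times\nu_t$ plus $\mathbb E\phi_t(x)$. It remains to find $t$ with $\mathbb E\phi_t(x)\le\delta$.

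*The gap on the sample.* Let $I_t=I(L;a_t\mid W_t,j_t)$. The chain rule gives $\sum_{t\le T}I_t\le\ln m$, so we can fix $t$ with $I_t\le(\ln m)/T$. By the definition of $a_t$,
$$\frac1{2kn}\sum_{i=1}^n\mathbb E\phi_t(x_i)
=\mathbb E\Big[\big(\mathbf 1\{L\in B_{j_t}\}-\mu_t(B_{j_t})\big)a_t\Big]\le\sqrt{I_t/2}.$$
For the inequality, condition on $(W_t,j_t)$ and compare the probability of $\{L\in B_{j_t},\,a_t=1\}$ under the joint and product laws. Then apply Pinsker's and Jensen's inequalities. By the choice of $T$, the average of $\mathbb E\phi_t(x_i)$ over $i$ is at most $\delta/2$.

*The gap on a fresh example.* Fix $S_0$ and change one entry of $S$. Given the earlier transcript, the probability that an answer is $1$ changes by at most $1/(2n)$ and stays in $[1/4,3/4]$. The KL divergence between the two answers is therefore at most $4/(3n^2)$. By the chain rule and Pinsker's inequality, the two laws of $W_t$ are within total variation distance $\sqrt T/n$.

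Exchanging $x_i$ and $x$ preserves the joint law of the target and the data. Hence
$$|\mathbb E\phi_t(x_i)-\mathbb E\phi_t(x)|\le2\sqrt T/n\le\delta/2.$$
Averaging over $i$ gives $\mathbb E\phi_t(x)\le\delta$. ∎

To deduce part 2 of Theorem 3, suppose that $\mathcal C$ shatters $d$ strings. Let $\nu$ be uniform on them, and let $\mu$ give a uniformly random trace. A homogeneous product of mass at least $c$ uses at least $cd$ of the strings, so $c\le2^{-cd}$. Thus $d\le c^{-1}\log(1/c)$. Now apply Theorem 11 and (2) with $\delta=\varepsilon/4$.

### 8.3 The Overhead Cannot Be Removed

**Theorem 12.** For all $n,k\ge1$, there is a finite collection with the strong Erdős–Hajnal property with constant $1/3200$ on which every $k$-list learner using $n$ i.i.d. examples has miss probability greater than $1/2$ for some target and distribution.

Each language will omit a few strings, which we call its *holes*. Examples reveal a hidden key through erasures. The holes also carry noisy tags. These tags create large rectangles, but exploiting them for broad coverage requires knowledge of the whole key. The construction uses bit sampling [IM98] and Erdős's deletion method [Erd59].

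Put $p=1/(1000k)$. Choose integers $\Delta$ and $M$ with
$$(5/6)^\Delta\le p,\qquad(1-p^{n+1}/2)^M\le p.$$
Put $r=400\Delta$ and $\gamma=1/r$. A further parameter $b$ will tend to infinity, and asymptotic notation refers only to $b$.

#### 8.3.1 Two Rectangle Lemmas

Let $\Sigma=\{0,1\}^M$ be the set of *keys*, and let $W=\{0,1,*\}^M$ be the set of *words*. For a key $\sigma$, let $P_\sigma$ be the law of the word obtained by erasing each coordinate independently with probability $p$.

A product $R_1\times R_2\subseteq\Sigma\times W$ is *thin* if $P_\sigma(R_2)\le p$ for every $\sigma\in R_1$. A *row* is a product $\{\sigma\}\times W$. Let $\mathcal R$ consist of all thin products and all rows.

**Lemma 13.** Every product distribution $\mu\times\nu$ on $\Sigma\times W$ gives mass at least $1/8$ to some member of $\mathcal R$.

*Proof.* If some key has mass at least $1/2$, take its row. Otherwise, construct a key $\sigma^*$ one coordinate at a time, always choosing the more probable continuation under $\mu$.

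Let $f(\sigma)$ be the first coordinate where $\sigma$ differs from $\sigma^*$. Let $g(w)$ be the first unerased coordinate where $w$ differs from $\sigma^*$. In both cases, the value is $\infty$ if there is no such coordinate. Every value of $f$ has probability at most $1/2$, so $\Pr[f(\sigma)\ne g(w)]\ge1/2$.

For a uniformly random set $E\subseteq\{1,\dots,M,\infty\}$, the product $\{f\in E\}\times\{g\notin E\}$ has expected mass at least $1/8$. Each such product is thin. Indeed, for $w\sim P_\sigma$ we have $g(w)=f(\sigma)$ unless $f(\sigma)$ is finite and that coordinate is erased. ∎

**Lemma 14.** Given distributions on the two sides of a bipartite forest, there is a product of mass at least $1/32$ consisting entirely of edges or entirely of non-edges.

*Proof.* Root each tree. First suppose that non-edges have mass at least $1/2$. Color the vertices with independent fair bits, and keep those of color $1$ whose parent, if any, has color $0$. The kept vertices span no edge, and each non-edge is kept with probability at least $1/16$.

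Otherwise, the edges whose parent endpoint lies on one particular side have mass at least $1/4$. For $v$ on that side, let $\alpha_v$ be its mass and $\beta_v$ the mass of its children. Cauchy–Schwarz gives $\sum_v\sqrt{\alpha_v\beta_v}\le1$, and hence
$$\tfrac14\le\sum_v\alpha_v\beta_v\le\max_v\sqrt{\alpha_v\beta_v}.$$
Some vertex and its children therefore form a product of mass at least $1/16$. ∎

#### 8.3.2 The Collection

A *tag* is a binary vector $u=(u_R)_{R\in\mathcal R}$, with one block of $b$ bits for each $R$. There are $K=2^{b|\mathcal R|}$ tags. The universe $X$ consists of all pairs $(w,u)$ of a word and a tag.

To generate an *item*, draw an independent uniform key $\sigma$ and a uniform tag $s$, called its *secret*. Then draw $\Delta$ holes $(w,u)$ independently as follows.

1. Draw $w\sim P_\sigma$. Call a block $R$ *active* if $(\sigma,w)\in R$.
2. In each active block, obtain $u_R$ from $s_R$ by flipping each bit independently with probability $\gamma$.
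3. Fill all other blocks with independent uniform bits.

The language of an item is $X$ with its holes removed. Generate $N=\lceil4^M/p^2\rceil\,|X|$ independent items, so that $N=O(K)$. The *hole graph* joins each item to its holes.

Let $G(\sigma,A)$ be the probability that a fresh item with key $\sigma$ has no hole in $A$. By Hoeffding's inequality, the following holds except with probability $2^{M+|X|}e^{-2|X|}=o(1)$.

- **(P1)** For all $\sigma$ and $A\subseteq X$, the fraction of the $N$ items that have key $\sigma$ and no hole in $A$ is at most $2^{-M}(G(\sigma,A)+p)$.

We claim that, with probability $1-o(1)$, deleting $o(N)$ items ensures three further properties.

- **(P2)** In every active block, every hole differs from its item's secret in at most $2\gamma b$ positions.
- **(P3)** The hole graph has no cycle through at most $r$ items.
- **(P4)** If a path through exactly $r$ items joins two strings, their tags differ in more than $b/5$ positions in every block.

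An item violates (P2) with probability $o(1)$. For the other two properties, fix an ordered sequence of $j\le r$ distinct items. In each item, select two different hole indices, an entry and an exit. There are $O(N^j)$ choices. Condition on all keys and words.

Adding a fixed vector modulo $2$ to an item's secret and to all its hole tags preserves their law. Its entry tag is therefore uniform and independent of the difference between its entry and exit tags. It follows that the $j-1$ consecutive exit and entry tags match with probability $K^{-(j-1)}$, independently of these differences.

Let $v$ be the sum of the differences modulo $2$. Its bits are independent, and each has $\mathbb E(-1)^{v_i}$ equal to $0$ or $(1-2\gamma)^{2j}$. Each bit thus equals $1$ with probability at least $\gamma$, and with probability at least $1/4$ when $j=r$.

Closing a cycle requires $v=0$, which has probability at most $(1-\gamma)^b$. When $j=r$, some block of $v$ has weight at most $b/5$ with probability at most $|\mathcal R|e^{-b/200}$. Since $N^jK^{-(j-1)}=O(N)$, the expected number of offending cycles and paths is $o(N)$. Markov's inequality proves the claim, since we can delete one item from each violation.

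Fix an outcome satisfying (P1) before the deletions and (P2)–(P4) after them. Let $\mathcal F_{n,k}$ consist of the languages of the surviving items.

#### 8.3.3 Large Rectangles Exist

Take distributions on the surviving items and on $X$. Apply Lemma 13 to their keys and words, obtaining $R=R_1\times R_2$. Condition on the key being in $R_1$ and the word being in $R_2$. It suffices to find a homogeneous product of conditional mass at least $1/400$.

Let $\theta$ be the expected fraction of positions at which the block $s_R$ of a random item differs from the block $u_R$ of an independent random string.

*Case 1: $\theta\ge1/100$.* Call a position of block $R$ *spoiled* for an item if some hole with word in $R_2$ differs from the secret there. By (P2), at most a $2\gamma\Delta=1/200$ fraction of the positions is spoiled.

For a position $i$ and a bit $\beta$, take the items for which $s_{R,i}=\beta$ and $i$ is not spoiled. Take also the strings with word in $R_2$ and $u_{R,i}\ne\beta$. This product contains no edge of the hole graph. Its mass, summed over $\beta$ and averaged over $i$, is at least $\theta-1/200\ge1/200$. Some choice has mass at least $1/400$.

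*Case 2: $\theta<1/100$.* By averaging and Markov's inequality, strings of total mass at least $9/10$ have their $R$-blocks within distance $b/10$ of one fixed vector. Restrict the hole graph to these strings and all items.

By (P4), this graph has no path between two strings through $r$ items, so it has no cycle through more than $r$ items. By (P3), it is a forest. Lemma 14 gives a homogeneous product of mass at least $(9/10)/32>1/400$.

#### 8.3.4 Samples Do Not Find Them

Let $D_\sigma$ be the distribution on $X$ whose word has law $P_\sigma$ and whose tag is independent and uniform. Choose a uniformly random surviving item. Let the target $L$ be its language, and let the examples follow $D_\sigma(\cdot\mid L)$, where $\sigma$ is its key.

The holes have $D_\sigma$-mass at most $\Delta/K=o(1)$, and only $o(N)$ items were deleted. At a cost of $o(1)$ in total variation, we may therefore choose among all $N$ items and draw the sample $S$ from $D_\sigma^n$.

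Fix the learner's coins and one position in its list, and let $A=A(S)$ be the set in that position. By (P1), the probability that $A$ is valid and $D_\sigma(A)\ge1/3$ is at most
$$p+\mathbb E\big[\mathbf 1\{D_\sigma(A)\ge1/3\}\,G(\sigma,A)\big], \tag{5}$$
where now $\sigma$ is uniform and $S\sim D_\sigma^n$.

For fixed $\sigma$ and $A$, let $q(s)$ be the probability that one hole lies in $A$, given the secret $s$. Then $\mathbb E_sq(s)=D_\sigma(A)$ and $G(\sigma,A)=\mathbb E_s(1-q(s))^\Delta$. If $D_\sigma(A)\ge1/3$, Chebyshev's inequality gives
$$G(\sigma,A)\le(5/6)^\Delta+36\operatorname{Var}_s q. \tag{6}$$

Expand $\mathbf 1_A(w,u)=\sum_\chi a_w(\chi)\chi(u)$ in the Fourier characters of the tag. Parseval's identity gives $\sum_\chi a_w(\chi)^2\le1$. Call $\chi$ active if every block that it involves is active for $(\sigma,w)$.

Given $\sigma$, $s$ and $w$, the expectation of $\chi$ on the hole's tag is $(1-2\gamma)^{|\chi|}\chi(s)$ if $\chi$ is active, and zero otherwise. Here $|\chi|$ is the number of bits involved. Hence
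$$\operatorname{Var}_s q\le\sum_{\chi\ne1}\Big(\mathbb E_{w\sim P_\sigma}\big[a_w(\chi)\mathbf 1\{\chi\text{ active}\}\big]\Big)^2.$$

A character involving a thin block is active with probability at most $p$. By Cauchy–Schwarz and Parseval, all such characters together contribute at most $p$.

Any other nonconstant character can be active only if it involves just the block of the row $\{\sigma\}\times W$. Let $\beta(w,\sigma)$ be the sum of $a_w(\chi)^2$ over the nonconstant characters of that block. Their contribution is at most $\mathbb E_{w\sim P_\sigma}\beta(w,\sigma)$. Different keys give disjoint sets of characters, so $\sum_\sigma\beta(w,\sigma)\le1$ for fixed $S$ and $w$.

Given $S$ and $w$, the key is uniform among $2^V$ possibilities, where $V$ counts the coordinates erased in all $n+1$ words. Therefore
$$\mathbb E\,\beta(w,\sigma)\le\mathbb E\,2^{-V}=(1-p^{n+1}/2)^M\le p.$$
We conclude that $\mathbb E\operatorname{Var}_s q\le2p$. By (6), the expression (5) is at most $74p$.

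A union bound over the list now shows that a valid set of $D_\sigma$-mass at least $1/3$ appears with probability at most $0.074+o(1)$. The miss probability is therefore at least $0.926\cdot(2/3)-o(1)$. The error terms do not depend on the learner, so this exceeds $1/2$ for large $b$. This proves Theorem 12. ∎

Finally, place the collections $\mathcal F_{n,k}$ on disjoint universes and take their union. No fixed pair $(n,k)$ gives miss probability at most $1/2$ on this union.

To check its strong Erdős–Hajnal property, let $\mu_i$ and $\nu_i$ be the masses of the $i$th part. If $\sum_i\mu_i\nu_i\le1/2$, a random split of the parts gives a product of non-members of expected mass at least $1/8$. Otherwise, the Cauchy–Schwarz argument of Lemma 14 gives a part with $\mu_i\nu_i\ge1/4$, and we apply Theorem 12 inside it. The union thus has the property with constant $1/12800$. This completes the proof of Theorem 3. ∎
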